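# Price Floors and Phase Transitions in Multi-Product Learning and Earning under Price Protection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a price protection guarantee, a seller who lowers a price refunds the difference to everyone who bought in the previous $M$ time steps. For one product with $K$ prices and horizon $T$, Feng, Zhu and Jasin showed that the optimal regret is $\tilde\Theta(\sqrt{KT}+\min\{M,K^{1/3}T^{2/3}\})$, attained by testing prices in ascending order. Motivated by sellers who price several products jointly, we ask what replaces this order when the candidate price vectors cannot be sorted. We determine the optimal regret of every menu, up to logarithmic factors, through a deterministic problem of moving a *price floor* beneath the menu. The answer reveals new phase transitions. With two or more products, the worst-case regret has four phases. With two continuously priced products and Lipschitz revenue, it grows from $T^{3/4}$ through $M^{1/6}T^{2/3}$ to $T^{4/5}$. If refund claims carry a handling fee, it is determined by the Greene–Kleitman partition of the menu. Finally, a single menu can have arbitrarily many phases.

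## 1. Introduction

Sellers who do not know their demand can learn it by experimenting with prices. Many of them also offer price protection, which entitles a recent buyer to a refund when the price falls. The two practices conflict, because one short experiment at a low price can reduce the payments of many earlier customers.

Feng, Zhu and Jasin (2022), hereafter FZJ, quantified this conflict for a single product. As the protection period $M$ grows, the optimal regret is first flat, then linear in $M$, and then flat again. Their algorithm for $K$ prices explores from the lowest price to the highest, so a full pass through the menu triggers only one round of refunds.

Products that are substitutes or complements have to be priced together, and then no such pass need exist. Suppose that one offer discounts a console and another discounts its controller. A move between the two triggers refunds in either direction. Joint menus are also large: ten prices for each of four products give ten thousand offers. In what order should such a menu be explored, and which feature of the menu determines the cost of learning?

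### 1.1. Main Contributions

Let $d$ be the number of products and $K$ the number of offers (price vectors) on the menu.

1. We characterize the optimal regret of every menu, for any monotone subadditive refund cost. The key step shows that, up to a factor of three, refunds equal the cost of a price floor that rises for free and pays $M$ per unit of descent, while each sale pays its height above the floor. The bounds do not depend on $d$ if some offer is cheapest in every product. Otherwise the lower bound loses a further factor of $d\log K$.

2. For fixed $d$, we evaluate this cost for every menu by counting offers in dyadic cubes. A fourth phase appears as soon as $d\ge2$. We also obtain the optimal regret for a continuum of prices.

3. With a fee per claim, we show that only the dominance order of the menu matters. The terms $M$ and $K^{1/3}T^{2/3}$ of FZJ turn out to be the first two members of a family indexed by a number of chains.

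4. We show that, on a polynomial range of $M$, every regret curve satisfying two necessary monotonicity conditions and a normalization is realized by some menu.

| Setting | Optimal regret, up to logarithmic factors |
|---|---|
| One product, worst menu (FZJ) | $\sqrt{KT}+\min\{M,\ K^{1/3}T^{2/3}\}$ |
| Any menu | $\sqrt{KT}+\Phi$, with $\Phi$ defined in (2) |
| $d$ products, worst menu | $\sqrt{KT}+\min\{MK^{1-1/d},\ (M(KT^2)^{d-1})^{\frac1{3d-2}},\ K^{1/3}T^{2/3}\}$ |
| Two products, continuum of prices | $\max\{T^{3/4},\ \min\{M^{1/6}T^{2/3},\ T^{4/5}\}\}$ |
| Any menu, fee per claim | $\sqrt{KT}+\min_{j\ge0}\{jM+U_j^{1/3}T^{2/3}\}$ |

*Table 1. Results for fixed $d$. Here $U_j$ counts the offers that the best $j$ chains leave uncovered (Section 4.3).*

### 1.2. Related Work

**Price Protection:** The closest work is FZJ. Our lower bound borrows two of their devices: demand that is bounded away from zero, and a change of measure on a stopped history, which they credit to Slivkins (2019). To our knowledge, the multi-product problem has not been studied.

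**Bandits with Switching Costs:** Simchi-Levi and Xu (2023) connect switching budgets to shortest Hamiltonian paths, and Koren et al. (2017) study adversarial bandits with metric movement costs. In both, the cost of a move depends only on its endpoints. A refund depends on the minimum over a window, so repeated nearby markdowns do not add up. Our phase lengths follow the batched bandit grid of Perchet et al. (2016) and Gao et al. (2019).

**Monotone Decisions:** Chen (2021) and Jia et al. (2021) obtain the rate $T^{3/4}$ for one-dimensional unimodal Lipschitz rewards when decisions must be monotone. Salem et al. (2021) impose monotonicity in several coordinates and attain $\tilde O(\sqrt T)$ for a class of separable smooth convex objectives. We allow arbitrary cross-price effects, and markdowns are permitted at a cost.

**Network Design and Partial Orders:** The floor problem is a directed relative of rent-or-buy network design (Gupta et al. 2003). Our dyadic path is in the spirit of the space-filling tours of Platzman and Bartholdi (1989). The partition in Section 4.3 is due to Greene and Kleitman (1976) and Greene (1976).

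## 2. Problem Formulation

### 2.1. Notations

Inequalities between vectors, the minimum $\wedge$, the positive part $v^+$ and the product $\odot$ are coordinatewise. We write $\mathbf 1$ for the all-ones vector and $e_j$ for the $j$th unit vector. A *chain* is a set of pairwise comparable vectors, and an *antichain* is a set of pairwise incomparable ones. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\log T$.

### 2.2. Model

**Model Primitives:** The seller has a menu $P\subset[1/2,1]^d$ of $K$ offers and a known horizon $T\ge4$, with $2\le K\le T$. Keeping prices away from zero lets every offer compete for optimality. Let $\underline p=\bigwedge_{p\in P}p$.

At time $t$ the seller posts $x_t\in P$ and observes a demand vector $D_t\in[0,1]^d$, drawn afresh from an unknown distribution that depends on $x_t$. The reward is $\langle x_t,D_t\rangle/d$, and its mean is $\lambda(x_t)$.

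**Price Protection Guarantee:** Each product is protected for $M\ge1$ time steps. The buyers at time $t$ therefore receive the price cut
$$v_t=x_t-\bigwedge_{t\le s\le\min\{t+M,T\}}x_s .$$
This costs the seller $c(D_t\odot v_t)$. The known measurable function $c:[0,\infty)^d\to[0,\infty)$ is nondecreasing and subadditive, vanishes exactly at $0$, and is at most $1$ on $[0,1/2]^d$. There are two main examples.

- *Plain refunds:* $c(v)=\|v\|_1/d$. For $d=1$ this is the model of FZJ.
- *Refunds with a fee:* $c(v)=\|v\|_1/d+\kappa\,\mathbb I[v\ne0]$, for a constant $\kappa\in(0,1/2]$.

**Objective:** The regret of a non-anticipatory, possibly randomized policy is
$$T\max_{p\in P}\lambda(p)-\mathbb E\sum_{t=1}^T\big[\lambda(x_t)-c(D_t\odot v_t)\big].$$
The optimal regret $R^*$ of the menu is the infimum over policies of the supremum over demand distributions.

### 2.3. Blooper Reel

Two natural substitutes for the ascending order fail already for $d=2$ and plain refunds. Let demand be $\mathbf 1$, and suppose that each offer must be posted $n$ times.

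The first is to sort by total price. Let offer $i$ be $(3/4,1/2)+i\mathbf 1/(8K)$ for odd $i$, and $(1/2,3/4)+i\mathbf 1/(8K)$ for even $i$. Every change lowers one price by at least $1/8$, so refunds are $\Omega(K\min\{n,M\})$. Posting all the odd offers and then all the even ones costs at most $M$.

The second is to use as few ascending runs as possible. For the grid
$$P_g=\{1/2+i/(2g):i=0,\dots,g-1\}^d$$
with $d=2$, going row by row does this. If $M=ng$, every buyer outside the last row is still protected when the next row starts, so refunds are $\Omega(nK)$. The path of Section 4.1 costs only $\tilde O(nK^{3/4})$.

## 3. Price Protection with an Arbitrary Menu

For a sequence of vectors $y=(y_0,\dots,y_L)$, let
$$\operatorname{fall}(y)=\sum_{i=1}^Lc\big((y_{i-1}-y_i)^+\big).$$
We call $y$ a *floor path* if $\underline p\le y_i\le\mathbf 1$ for all $i$ and $y_0=y_L=\underline p$. The floors $y_i$ need not be on the menu. The *height* of an offer is $h_y(p)=\min\{c(p-y_i):y_i\le p\}$. For real $n>0$, define
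$$\Gamma(n)=\inf_{\text{floor paths }y}\Big\{M\operatorname{fall}(y)+n\sum_{p\in P}h_y(p)\Big\}.\tag{1}$$

As an infimum of nondecreasing affine functions, $\Gamma$ is nondecreasing and concave, hence continuous. The constant path gives $\Gamma(n)\le Kn$. Subadditivity gives $\operatorname{fall}(y)+h_y(p)\ge c(p-\underline p)$, so $\Gamma>0$. There is thus a unique $n^*$ with $\Gamma(n^*)=T/\sqrt{n^*}$, and $n^*\ge1$. We set
$$\Phi=\Gamma(n^*)=\max_{n>0}\min\Big\{\frac T{\sqrt n},\Gamma(n)\Big\}=\min_{n>0}\max\Big\{\frac T{\sqrt n},\Gamma(n)\Big\}.\tag{2}$$
By (2), knowing $\Gamma$ up to some factor determines $\Phi$ up to the same factor.

### 3.1. Lower Bound

**Theorem 1.** *If $\underline p\in P$, then $R^*=\Omega(\sqrt{KT}+\Phi/\log K)$. For an arbitrary menu, $R^*=\Omega(\sqrt{KT}+\Phi/(d\log^2K))$. The constants are absolute.*

The main ingredient is that every price sequence, however irregular, has a cheap floor beneath it. Define the *cost* of a sequence $x_1,\dots,x_N$ as $\sum_tc(v_t)$, with the cuts computed for horizon $N$.

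**Proposition 1.** *For any $x_1,\dots,x_N\in[1/2,1]^d$ of cost $F$, there are $y_1,\dots,y_N$ with $\bigwedge_sx_s\le y_t\le x_t$ and $y_N=x_N$ such that*
$$\sum_tc(x_t-y_t)\le F,\qquad M\operatorname{fall}(y)\le2F.$$

*Proof Sketch.* Complete proofs are in Appendices A and B. The floor in Proposition 1 is a blockwise version of the price that buyers end up paying. Whenever it falls, a whole block of at least $M/2$ time steps receives a cut at least as large. For Theorem 1, a policy with small regret must test each offer about $n^*$ times with constant probability, and then return to the best offer. Logarithmically many independent runs cover the menu, and their floors combine into a floor path. ∎

**Remark 1 (Refunds versus Switching Costs).** Charging $M$ per unit of markdown amounts to requiring in (1) that every offer be a floor. Charging each sale its largest possible refund amounts to using the constant path. For the worst single-product menu, the better of these two is optimal up to a constant. On the grid of Section 2.3, both lose a factor of about $K^{1/4}$.

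### 3.2. Floor-Guided Algorithm for Learning and Earning under Price Protection (FLEAP)

FLEAP is a phased elimination algorithm, like LEAP++ of FZJ, whose exploration order comes from a floor path.

> **Algorithm 1 (FLEAP)**
>
> 1. Set $n=\lfloor\min\{n^*,T/K\}\rfloor$ and $B=\lceil\log_2\log_2T\rceil$. For $b\ge0$, set $n_b=\lceil n^{1-2^{-b}}\rceil$ and $w_b=\sqrt{2\log(T)/n_b}$.
> 2. Choose a floor path $y$ whose objective in (1) is at most $2\Gamma(n)$. Assign each offer to a floor that attains its height. Sort the offers by the positions of their floors on the path.
> 3. In phase $b=1,\dots,B$, post each remaining offer $n_b$ times in a row, in this order. Then eliminate every offer whose average reward in this phase is more than $2w_b$ below the best average.
> 4. Post one remaining offer until the end. The algorithm stops whenever time runs out.

### 3.3. Regret Analysis and Design Rationale

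The next result is the converse of Proposition 1.

**Proposition 2.** *Suppose that some offers are posted in the order induced by a floor path $y$, each at most $n$ times. Whatever offers follow, the refund cost of these time steps is at most $M\operatorname{fall}(y)+n\sum_{p\in P}h_y(p)$.*

**Theorem 2.** *The regret of FLEAP is $O\big(\sqrt{KT\log T}\,\log\log T+\Phi\sqrt{\log T}\big)$, with an absolute constant.*

*Proof Sketch.* Complete proofs are in Appendix C. Prices never go below the floor. A buyer's cut is therefore at most her own distance to the floor plus the descent of the floor while she is protected. Each of the $B$ phases then costs at most $2\Phi$ in refunds. The rest is a standard elimination analysis. ∎

**Corollary 1.** *If $d$ is fixed or $\underline p\in P$, then $R^*=\tilde\Theta(\sqrt{KT}+\Phi)$.*

## 4. Phase Transitions and Discussions

We now evaluate $\Phi$. In Sections 4.1 and 4.2, refunds are plain, $d$ is fixed, and constants may depend on $d$. The proofs are in Appendices D–G.

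### 4.1. A Fourth Phase

For $\ell\ge0$, the *cubes of level $\ell$* are the sets $\underline p+2^{-\ell}(k+[0,1)^d)$ with $k\in\mathbb Z_{\ge0}^d$. Summing over the cubes of level $\ell$ that do not contain $\underline p$, define
$$G_\ell(n)=2^{-\ell}\sum_{Q\not\ni\underline p}\min\{M,\ n|P\cap Q|\}.$$

**Theorem 3.** *(a) For every menu, $\Gamma(n)=\tilde\Theta(\max_\ell G_\ell(n))$.*

*(b) For $K\ge2^d$, the supremum of $R^*$ over menus of $K$ offers is*
$$\tilde\Theta\Big(\sqrt{KT}+\min\Big\{MK^{1-1/d},\ \big(M(KT^2)^{d-1}\big)^{\frac1{3d-2}},\ K^{1/3}T^{2/3}\Big\}\Big).$$

For $d=1$, the first two terms in the minimum coincide and we recover the rate of FZJ. For $d=2$ and $K\le\sqrt T$, the rate is
$$\begin{cases}\sqrt{KT}&\text{when }M\le\sqrt T,\\ M\sqrt K&\text{when }\sqrt T\le M\le K^{-1/3}T^{2/3},\\ (MK)^{1/4}\sqrt T&\text{when }K^{-1/3}T^{2/3}\le M\le K^{1/3}T^{2/3},\\ K^{1/3}T^{2/3}&\text{when }M\ge K^{1/3}T^{2/3}.\end{cases}$$
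A second product thus shortens the longest harmless protection period from $\sqrt{KT}$ to $\sqrt T$. The third regime has no single-product counterpart. In it, one protection period spans the tests of many offers, and the seller limits refunds by keeping those offers in a small square.

### 4.2. A Continuum of Prices

Now let the seller post any vector in $[1/2,1]^d$, and let $\lambda$ be $1$-Lipschitz in the maximum norm. Without price protection, the rate is $T^{(d+1)/(d+2)}$ (Kleinberg et al. 2008).

**Theorem 4.** *The optimal regret over this class is*
$$\tilde\Theta\Big(\max\Big\{T^{\frac{d+1}{d+2}},\ \min\Big\{T\,(M/T^d)^{\frac1{d^2+2d-2}},\ T^{\frac{d+2}{d+3}}\Big\}\Big\}\Big).$$

The transitions occur at $M=T^{2/(d+2)}$ and $M=T^{(d+2)/(d+3)}$. For $d\ge2$, protection therefore starts to matter long before $M$ reaches the regret of the unprotected problem.

### 4.3. Refunds with a Fee

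Let $U_j$ be the least number of offers in $P\setminus\{\underline p\}$ that lie outside a union of $j$ chains.

We use the following theorem of Greene and Kleitman (1976) and Greene (1976). Every finite partially ordered set has an integer partition $\sigma_1\ge\sigma_2\ge\cdots$ of its size with two properties. The largest union of $j$ chains has $\sigma_1+\dots+\sigma_j$ elements, and the largest union of $k$ antichains has $\sum_i\min\{k,\sigma_i\}$ elements. Let $\sigma$ be this partition for $P\setminus\{\underline p\}$.

**Theorem 5.** *For refunds with a fee, $\kappa\Gamma_0\le\Gamma\le\Gamma_0$, where*
$$\Gamma_0(n)=\min_{j\ge0}\{jM+nU_j\}=\sum_i\min\{M,n\sigma_i\}.$$
*If $d$ is fixed or $\underline p\in P$, it follows that*
$$R^*=\tilde\Theta\Big(\sqrt{KT}+\min_{j\ge0}\big\{jM+U_j^{1/3}T^{2/3}\big\}\Big).$$

The seller should climb $j$ chains and accept claims on all other offers. A single-product menu is one chain, so only $j=0$ and $j=1$ matter, and these give the two terms of FZJ.

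The formula also identifies the obstruction. When $M=kn$ for an integer $k$, $\Gamma_0(n)/n$ is the size of the largest union of $k$ antichains. The best chains can be found by minimum-cost flow (Frank 1980). For $d=2$, $\sigma$ is the Robinson–Schensted–Knuth shape of the second prices when the offers are listed lexicographically (Greene 1974).

### 4.4. Arbitrarily Many Phases

Multiplying $M$ by $a\ge1$ multiplies $\Gamma$ by a factor between $1$ and $a$. Hence, for every menu, $\Phi$ is nondecreasing in $M$ and $\Phi/M$ is nonincreasing. In general nothing more can be said about the shape of the curve.

**Theorem 6.** *Let $T$ be large and $I=[T^{2/3},T^{7/9}]$. Let $r:I\to(0,\infty)$ be nondecreasing, with $r(M)/M$ nonincreasing and $r(T^{7/9})=T^{7/9}$. Then there is a single menu with $R^*=\tilde\Theta(r(M))$ for all integers $M\in I$. Two products suffice for refunds with a fee, and $O(\log T)$ products suffice for plain refunds.*

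For example, flat and linear phases can alternate any prescribed number of times.

## 5. Conclusion

With several products, the ascending order is replaced by a price floor, and the cost of the best floor determines the optimal regret. For plain refunds in fixed dimension, this cost measures how the menu is spread across scales. With a fee, it measures how far the menu is from a union of a few chains. We have not determined the exact logarithmic factors. We also leave open whether a good floor path can be computed efficiently for plain refunds when $d$ is large.

# Supplementary and Proofs

## A. Proof of Proposition 1

Put $x_t=x_N$ for $t>N$. This leaves $v_1,\dots,v_N$ unchanged and gives $v_t=0$ afterwards. Let $m=\lceil M/2\rceil$, so that $2m-1\le M$. Define the blocks $I_b=\{(b-1)m+1,\dots,bm\}$ and their minima $a_b=\bigwedge_{s\in I_b}x_s$. For $t\in I_b$, set
$$y_t=\bigwedge_{t\le s\le(b+1)m}x_s .$$
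This window lies in $[t,t+M]$, so $0\le x_t-y_t\le v_t$. This proves the first inequality. Also $y_t\ge\bigwedge_sx_s$ and $y_N=x_N$.

Within a block, $y_t$ is nondecreasing. At a boundary, $y_{bm}\le a_{b+1}$ and $y_{bm+1}=a_{b+1}\wedge a_{b+2}$. For every $u\in I_{b+1}$ we have $I_{b+2}\subseteq[u,u+M]$, and therefore
$$(y_{bm}-y_{bm+1})^+\le(a_{b+1}-a_{b+2})^+\le(x_u-a_{b+2})^+\le v_u .$$
Apply $c$ and sum over $u\in I_{b+1}$ and over $b$. This gives $m\operatorname{fall}(y)\le F$, and $M\le2m$. ∎

## B. Proof of Theorem 1

Fix a policy with worst-case regret $R$. So that Appendix E can reuse them, Steps 1–3 are written for disjoint sets $A_p$, $p\in P$, of admissible price vectors. For Theorem 1, take $A_p=\{p\}$.

**Step 1. Indistinguishable Instances.** Fix an *anchor* $z\in P$ and $\epsilon\in(0,1/100]$. For each $p\in P$, let $b_p\ge0$ be a function that vanishes outside $A_p$ and has maximum $2\epsilon$. Define a baseline and, for $p\ne z$, an alternative:
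$$\lambda^0=3/8+b_z/2,\qquad\lambda^p=\lambda^0+b_p .$$
Every step outside $A_z$ loses $\epsilon$ under $\lambda^0$. Every step outside $A_p$ loses at least $\epsilon$ under $\lambda^p$.

To realize one of these mean rewards $\lambda$, let $\bar x\in[1/2,1]$ be the average coordinate of $x$. Let the demand at $x$ be $\mathbf 1$ with probability $q(x)=(4\lambda(x)/\bar x-1)/3$, and $\mathbf 1/4$ otherwise. Then $q\in[1/6,5/6]$.

The values of $q$ under $\lambda^0$ and $\lambda^p$ differ only on $A_p$, and there by at most $16\epsilon/3$. The Bernoulli divergence satisfies $\mathrm{KL}(q,q')\le(q-q')^2/(q'(1-q'))$. Hence each visit to $A_p$ contributes at most $205\epsilon^2$ to the divergence between the two histories.

**Step 2. The Classical Term.** Take $\epsilon=\frac1{100}\sqrt{(K-1)/T}$. Under the baseline, some $A_p$ with $p\ne z$ is visited at most $T/(K-1)$ times in expectation. By the chain rule and Pinsker's inequality, the laws of the history under $\lambda^0$ and $\lambda^p$ are within $\sqrt{0.0205/2}<1/8$ in total variation.

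Consider the event that $A_z$ is visited at least $T/2$ times. It loses at least $\epsilon T/2$ under $\lambda^p$, and its complement loses at least $\epsilon T/2$ under $\lambda^0$. Thus $R\ge7\epsilon T/32=\Omega(\sqrt{KT})$.

**Step 3. Key Event.** Now fix an integer $1\le n\le T/4$, take $\epsilon=1/(100\sqrt n)$, and suppose that $R\le\epsilon T/32$. For $p\ne z$, let $E_p$ be the event that $A_p$ is visited at least $n$ times by time $\tau=\lceil T/2\rceil$.

Under $\lambda^p$, the failure of $E_p$ loses at least $\epsilon T/4$, so it has probability at most $1/8$. The event $E_p$ is determined by the history stopped at the $n$th visit to $A_p$ or at time $\tau$, whichever comes first. The divergence of this history is at most $205n\epsilon^2=0.0205$. Hence $E_p$ fails with probability at most $1/4$ under the baseline.

Under the baseline, avoiding $A_z$ throughout $\tau,\dots,T$ loses at least $\epsilon T/2$, so it has probability at most $1/16$. Therefore, for each $p\ne z$, with baseline probability at least $1/2$ there are at least $n$ visits to $A_p$ before the last visit to $A_z$.

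Truncate the price sequence just after that last visit, or replace it by $(z)$ if there is no visit. Let $F$ be the cost of the resulting sequence. Truncation only reduces the cuts, and $c(v_t)\le4c(v_t/4)\le4c(D_t\odot v_t)$. Thus $\mathbb EF\le4R$ under the baseline.

**Step 4. Covering the Menu.** Take $J=\lceil\log_2(4K)\rceil$ independent baseline runs. With probability at least $3/4$, every $p\ne z$ occurs at least $n$ times in one of the truncated sequences. By Markov's inequality, their total cost is at most $8JR$ with probability at least $1/2$. Fix an outcome with both properties. Add the sequence consisting of $n$ copies of $z$, which costs nothing.

Apply Proposition 1 to each sequence. This gives paths $y^1,\dots,y^{J+1}$ that end at $z$. For each offer $p$, let $f(p)\le p$ be the floor $y_t$ that minimizes $c(p-y_t)$ over all occurrences of $p$. Since $p$ occurs at least $n$ times,
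$$M\sum_i\operatorname{fall}(y^i)+n\sum_{p\in P}c(p-f(p))\le W:=24JR.\tag{3}$$

If $\underline p\in P$, choose $z=\underline p$ and concatenate the paths, starting from $\underline p$. Steps out of $\underline p$ are free, so $\Gamma(n)\le W=O(R\log K)$.

**Step 5. Menus without a Cheapest Offer.** For each product $j$, apply (3) with an anchor satisfying $z_j=\underline p_j$. Let $u_j$ be the largest $j$th coordinate on the resulting paths. One of those paths descends from $u_j$ to $\underline p_j$ in that coordinate, and $(p_j-u_j)^+e_j\le p-f(p)$. Hence
$$Mc\big((u_j-\underline p_j)e_j\big)+n\sum_pc\big((p_j-u_j)^+e_j\big)\le W.$$
Let $u=(u_1,\dots,u_d)$. Summing over $j$ gives
$$Mc(u-\underline p)+n\sum_pc\big((p-u)^+\big)\le dW.$$

Now take the paths of any one anchor and replace each floor $y_t$ by $y_t\wedge u$. This enlarges no descent, and
$$p-(f(p)\wedge u)\le(p-f(p))+(p-u)^+.$$
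End each path with a step to $\underline p$, which adds at most $c(u-\underline p)$ to its fall. Concatenating as before gives $\Gamma(n)\le W+(J+1)dW=O(dR\log^2K)$.

**Step 6. Completing the Proof.** Let $n=\lceil n^*\rceil\le2n^*$. If $n>T/4$, then $\Phi\le\sqrt{8T}$ and Step 2 suffices. Otherwise, either $R>T/(3200\sqrt n)=\Omega(\Phi)$, or Steps 3–5 apply. In the latter case the theorem follows from $\Phi\le\Gamma(n)$. ∎

## C. Proofs of Proposition 2 and Theorem 2

**Proposition 2.** During the steps in question, let $f_t$ be the floor assigned to $x_t$. At all later times, put $f_t=\underline p$. Then $x_s\ge f_s$ throughout, so
$$v_t\le x_t-\bigwedge_{t\le s\le t+M}f_s\le(x_t-f_t)+\sum_{s=t}^{t+M-1}(f_s-f_{s+1})^+ .$$
Apply $c$ and sum over the steps in question. The first terms contribute at most $n\sum_ph_y(p)$. Each term $c((f_s-f_{s+1})^+)$ appears at most $M$ times. The sequence $(f_s)$ moves forward along $y$, so by subadditivity $\sum_sc((f_s-f_{s+1})^+)\le\operatorname{fall}(y)$. Finally, $c(D_t\odot v_t)\le c(v_t)$. ∎

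**Theorem 2.** Since $n_b\le n\le n^*$, Proposition 2 bounds the refunds of each phase by $2\Gamma(n)\le2\Phi$. The final constant price produces none. Total refunds are therefore $O(\Phi\log\log T)$.

By Hoeffding's inequality, a phase-$b$ average is more than $w_b$ from its mean with probability at most $2T^{-4}$. There are at most $KB\le T^2$ averages, so such failures contribute $O(1)$ to the regret. If none occurs, an optimal offer always survives, and every survivor of phase $b$ is within $4w_b$ of optimal. The last statement also holds for $b=0$, because $w_0\ge1$.

We have $n_b/\sqrt{n_{b-1}}\le2\sqrt n$ and $n\le T/K$. Phase $b$ thus loses at most
$$4Kn_bw_{b-1}\le8K\sqrt{2n\log T}\le8\sqrt{2KT\log T}.$$
Also $n^{2^{-B}}\le2$, so $n_B\ge n/2\ge\min\{n^*,T/K\}/4$. The remaining steps lose at most $4Tw_B=O((\Phi+\sqrt{KT})\sqrt{\log T})$. Adding these bounds proves the theorem. ∎

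## D. Proof of Theorem 3

We begin with a lower bound that holds in every dimension. Distances in it are measured by $\|\cdot\|_1/d$.

**Proposition 3.** *Let refunds be plain, and let $S_1,\dots,S_m\subseteq P$. If the sets $\{\underline p\},S_1,\dots,S_m$ are pairwise at distance at least $\delta$, then $\Gamma(n)\ge\frac\delta4\sum_i\min\{M,n|S_i|\}$.*

*Proof.* Fix a floor path, and call $S_i$ *reached* if some floor is within $\delta/4$ of it. If $s$ sets are reached, the path visits $s+1$ points, including $\underline p$, that are pairwise at least $\delta/2$ apart. Its length is then at least $s\delta/2$. On a closed path each coordinate falls as much as it rises, so $\operatorname{fall}(y)\ge s\delta/4$. Every offer in an unreached set has height at least $\delta/4$. ∎

**Part (a).** Split the cubes of level $\ell$ that do not contain $\underline p$ into $2^d$ classes, according to $k\bmod2$. Proposition 3 applies to each class with $\delta=2^{-\ell}/d$. Hence
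$$\Gamma(n)\ge G_\ell(n)/(4d\,2^d).\tag{4}$$

For the converse, call a cube *heavy* if it contains $\underline p$ or if $n|P\cap Q|\ge M$. The heavy cubes of levels $0,\dots,L$ form a tree whose root contains all of $P$. Let the floor follow their lower corners in a depth-first tour. Entering a child is free. Returning from a child of level $\ell$ adds at most $2^{-\ell}$ to the fall, and adds nothing if the child contains $\underline p$.

An offer whose first non-heavy cube has level $\ell\le L$ has height at most $2^{1-\ell}$. All other offers have height at most $2^{-L}$. Letting $L\to\infty$ gives $\Gamma(n)\le2\sum_\ell G_\ell(n)$.

Let $\ell_0$ be the first level with $G_{\ell_0}>0$. Then $G_{\ell_0}\ge2^{-\ell_0}\min\{M,n\}$, while $G_\ell\le2^{-\ell}K\min\{M,n\}$ for all $\ell$. The levels beyond $\ell_0+\lceil\log_2K\rceil$ therefore contribute at most $G_{\ell_0}$ in total. Thus $\Gamma(n)=O(\log K)\max_\ell G_\ell(n)$.

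**Part (b).** Define
$$H(K,n)=\min\{MK^{1-1/d},\ M^{1/d}(nK)^{1-1/d},\ nK\}.$$
At most $\min\{K,2^{\ell d}\}$ cubes of level $\ell$ meet $P$, so
$$G_\ell\le2^{-\ell}\min\{M2^{\ell d},\ MK,\ nK\}.$$
Take the geometric mean of the first entry with each of the other two, using weights $1/d$ and $1-1/d$. Together with $G_\ell\le nK$, this gives $G_\ell\le H(K,n)$. Hence $\Gamma(n)=\tilde O(H(K,n))$ for every menu.

Next consider the grid $P_g$ with $g=2^q$ and $q\ge1$. For $1\le i\le q$, level $i+1$ has $2^{id}-1$ occupied cubes not containing $\underline p$, each with $g^d2^{-id}$ offers. Therefore
$$G_{i+1}\ge2^{-i-2}\min\{M2^{id},\ ng^d\}.$$
Let $i$ be the least index in $\{1,\dots,q\}$ with $M2^{id}\ge ng^d$.

- If there is none, then $G_{q+1}\ge Mg^{d-1}/4$.
- If $i=1$, then $G_2\ge ng^d/8$.
- If $i>1$, minimality gives $2^{-i}>\frac12(M/(ng^d))^{1/d}$, so $G_{i+1}\ge M^{1/d}(ng^d)^{1-1/d}/8$.

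By (4), the grid satisfies
$$\Gamma(n)=\Omega(H(g^d,n)).\tag{5}$$

Take the largest such $g$ with $g^d\le K$, so that $g^d>K/2^d$. Padding $P_g$ to $K$ offers leaves $\underline p$ unchanged and cannot decrease $\Gamma$. By the last expression in (2), it remains to equate each entry of $H(K,n)$ with $T/\sqrt n$ and take the least common value. The three values are the three terms in the statement, and Corollary 1 completes the proof. ∎

## E. Proof of Theorem 4

We may assume that $T$ is large. Define
$$g_1=T^{\frac1{d+2}},\quad g_2=(T^d/M)^{\frac1{d^2+2d-2}},\quad g_3=T^{\frac1{d+3}},\quad\gamma=\min\{g_1,\max\{g_2,g_3\}\}.$$
The claimed rate is $T/\gamma$. Let $g\ge2$ be the largest power of two not exceeding $\gamma$, and let $K=g^d$. Substitution gives
$$H(g^d,g^2)=\min\Big\{Mg^{d-1},\ \frac Tg\Big(\frac g{g_2}\Big)^{\frac{d^2+2d-2}d},\ \frac Tg\Big(\frac g{g_3}\Big)^{d+3}\Big\}.\tag{6}$$

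**Upper Bound.** Run FLEAP on $P_g$. Discretization loses at most $T/g$. Since $g\le g_1$, we have $\sqrt{KT}\le T/g$. Since $g\le\max\{g_2,g_3\}$, expression (6) is at most $T/g$. Taking $n=g^2$ in (2) gives $\Phi=\tilde O(T/g)$, and Theorem 2 applies.

**Lower Bound.** In Appendix B, take $P=P_g$, $z=\underline p$, and
$$A_p=p+[0,1/(4g)]^d,\qquad b_p(x)=\min\{2\epsilon,\ \operatorname{dist}_\infty(x,\mathbb R^d\setminus A_p)\}.$$
For $\epsilon\le1/(100g)$, the maximum of $b_p$ is $2\epsilon$. The supports are disjoint, so $\lambda^0$ and $\lambda^p=3/8+\max\{b_z/2,b_p\}$ are $1$-Lipschitz.

*Case 1: $\gamma=g_1$.* The $\epsilon$ of Step 2 is at most $1/(100g)$. That step gives $R=\Omega(\sqrt{g^dT})=\Omega(T/g)$.

*Case 2: $\gamma<g_1$.* Then $g_2<g_1$, which means that $M>g_1^2\ge g^2$. The first entry of (6) is $(M/g^2)^{1-1/d}$ times the second, so it can be dropped. The other two are $\Omega(T/g)$, because $g>\max\{g_2,g_3\}/2$. By (5), $\Gamma(g^2)=\Omega(T/g)$.

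Take $n=g^2\le T/4$. If $R>T/(3200g)$, we are done. Otherwise Step 3 applies.

Let $\psi:[1/2,1]\to[1/2,1]$ be continuous with $\psi(1/2)=1/2$, with slope $0$ on each interval $1/2+i/(2g)+[0,1/(4g)]$ and slope $2$ elsewhere. Applied coordinatewise, $\psi$ maps $A_p$ to $p$ and commutes with minima. It therefore at most doubles each price cut.

Apply $\psi$ to the truncated sequences of Step 3, whose expected cost is then at most $8R$. Step 4 gives $\Gamma(g^2)=O(R\log K)$. Hence $R=\Omega(T/(g\log K))$. ∎

## F. Proof of Theorem 5

Let $c_0(v)=\mathbb I[v\ne0]$. On $[0,1/2]^d$ we have $\kappa c_0\le c\le c_0$, so it suffices to evaluate (1) for $c_0$.

A floor path with fall $j$ splits into $j+1$ nondecreasing runs. The last run ends at $\underline p$, so it is constant. An offer has height $0$ if it is a floor and height $1$ otherwise. The objective is therefore at least $jM+nU_j$. Conversely, climbing the best $j$ chains and returning to $\underline p$ after each costs at most this much.

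Since $U_j=\sum_{i>j}\sigma_i$ and $\sigma$ is nonincreasing, the minimum over $j$ equals $\sum_i\min\{M,n\sigma_i\}$. Finally,
$$\inf_{n>0}\max\{T/\sqrt n,\ jM+nU_j\}=\Theta\big(jM+U_j^{1/3}T^{2/3}\big).$$
The regret formula follows from (2) and Corollary 1. ∎

## G. Proof of Theorem 6

**Step 1. Chain Sizes.** The assumptions imply $M\le r(M)\le T^{7/9}$. For each $M_i=2^iT^{2/3}\in I$ with integer $i\ge0$, define
$$m_i=r(M_i)/M_i\ge1,\qquad k_i=M_i\,r(M_i)^2/T^2\ge1.$$
The menu consists of $\underline p=\mathbf 1/2$ and, for each $i$, of $\lceil m_i\rceil$ chains with $\lceil k_i\rceil$ offers each. Since $m_ik_i=r(M_i)^3/T^2\le T^{1/3}$, we have $K=O(T^{1/3}\log T)$. Thus $\sqrt{KT}=\tilde O(r(M))$ on $I$.

**Step 2. Placing the Chains.** We place the chains $C$ so that
$$\Gamma(n)=\Theta\Big(\sum_C\min\{M,n|C|\}\Big).\tag{7}$$
The upper bound holds for any placement: climb exactly the chains with $n|C|\ge M$.

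For refunds with a fee, take $d=2$. Put the chains on short increasing segments through distinct interior points of the segment from $(1/2,1)$ to $(1,1/2)$. If the segments are short enough, offers in different chains are incomparable. Then $\sigma$ lists the chain sizes, and Theorem 5 gives (7).

For plain refunds, assign to the chains binary words $u_C$ of length $d=O(\log T)$ that differ from each other, and from zero, in at least $d/4$ positions. Such words exist by the Gilbert–Varshamov bound. Put $C$ on the segment $\mathbf 1/2+u_C/4+[0,1/64]\,\mathbf 1$. Proposition 3 with $\delta=1/32$ gives (7).

**Step 3. Evaluating $\Phi$.** Fix $M\in I$ and let $n=T^2/r(M)^2$. By (7), $\Gamma(n)$ is within a constant factor of
$$\sum_i\min\Big\{\frac{M\,r(M_i)}{M_i},\ \frac{r(M_i)^3}{r(M)^2}\Big\}.$$
Every term is at most $r(M)$: use the first entry when $M_i\ge M$, and the second when $M_i\le M$. For the index with $M_i\le M<2M_i$, the first entry is at least $r(M)$, and $r(M_i)\ge r(M)/2$. That term is therefore at least $r(M)/8$.

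There are $O(\log T)$ terms, so $\Gamma(n)=\tilde\Theta(r(M))$. Since $T/\sqrt n=r(M)$, equation (2) gives $\Phi=\tilde\Theta(r(M))$. Corollary 1 applies because $\underline p\in P$, which completes the proof. ∎
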